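# Volume of enlargements of monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large, in Lebesgue measure, the graph of the ε-enlargement of a maximal monotone operator in $\mathbf R^n$ can be. If $U$ and $V$ are bounded open convex sets, the part of this graph lying in $U\times V$ has volume at most $\omega_n(4\varepsilon)^{n/2}\sqrt{|U||V|}$, where $\omega_n$ is the volume of the unit ball. The constant is optimal for every such pair $U,V$. The operators which attain it in the limit $\varepsilon\to0$ are exactly those which coincide on $U$ with the Brenier map from $U$ onto $V$. We also prove a sharp inequality for two weights, one of which is log-concave, and an asymptotic formula for the volume which requires no smoothness. When both sets are allowed to be nonconvex, the bound can fail by a factor exponential in the dimension.

**Key words:** monotone operators, enlargements, Fitzpatrick function, Brenier map, Blaschke–Santaló inequality

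**2020 AMS Subject Classification:** 47H05, 52A40, 49Q22, 26B25

## 1 Introduction

The ε-enlargement $A^\varepsilon$ of a monotone operator $A$ is obtained by allowing an error ε in the monotonicity inequality. It is a standard way of describing approximate solutions of inclusions and variational inequalities [BuISv, BuSSv], and Revalski and Théra [RT] built on it their extended sum of monotone operators. They also ask how well $A^\varepsilon$ approximates $A$. Their answer, which extends a result of Torralba, is a Brøndsted–Rockafellar theorem, that is, an estimate of the distance between the two graphs.

A distance depends on a norm, whereas the enlargement does not. In finite dimensions the product of a space and its dual carries a canonical volume, and this suggests another question. Given a *window* $U\times V$, how much of it can be filled by the graph of $A^\varepsilon$, and which operator fills the most?

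This article answers the question for convex windows. We prove that for every maximal monotone operator $A$ in $\mathbf R^n$, all bounded open convex sets $U,V$ and every $\varepsilon>0$,

$$|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|\le\omega_n(4\varepsilon)^{n/2}\sqrt{|U||V|}.\tag{1.1}$$

The ratio of the two sides tends to 1 as $\varepsilon\to0$ if and only if $A$ coincides on $U$ with the optimal transport map from $U$ onto $V$. Thus a problem posed for all monotone operators singles out the gradient of a convex function. The proof follows the scheme of [RT, Theorem 3.7], where one solves an inclusion for the sum of $A$ and the duality mapping. We replace the duality mapping by a transport map adapted to the window.

To our knowledge, the volume of enlargements has not been studied before. The closest estimates come from Minty's parametrization, used in a similar way for optimal transport in [C, CPT]. That method gives the bound $\omega_n\varepsilon^{n/2}|U+V|$. By the Brunn–Minkowski inequality, this exceeds the right hand side of (1.1) unless $V$ is a translate of $U$. Optimizing over Euclidean structures recovers (1.1) exactly only when $V$ is a translate of a positive definite linear image of $U$.

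Several ideas are taken from other fields. The volume functional which appears in our limit $\varepsilon\to0$ is known to be maximized by optimal maps, by the work of Warren [W] and of Kim, McCann and Warren [KMW]. The point of (1.1) is that the corresponding bound holds for each $\varepsilon>0$, with no error term. Lemma 3.1 below is a consequence of the monotonicity formula of Collins and Tong [CT]. Our use of the functional Santaló inequality follows [CFGLSW, Fa]. The asymptotic formula is an analogue of results for ε-subdifferentials [HUS] and for floating bodies [SW].

Section 2 collects the known facts that we need, and Section 3 contains the proof of (1.1). In Section 4 we prove a sharp weighted inequality. It implies that if only one of the sets $U,V$ is convex, (1.1) still holds up to a factor of order $\sqrt n$. In Section 5 we compute the volume asymptotically, identify the extremal operators, and show that almost extremal operators converge to the transport map. Section 6 shows that (1.1) can fail by an exponential factor when neither set is convex.

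## 2 Some preliminaries

We identify $\mathbf R^n$ with its dual and write $|E|$ for the Lebesgue measure of a set $E$. The open unit ball is denoted by $B$, and

$$\omega_n:=|B|=\frac{\pi^{n/2}}{\Gamma(n/2+1)},\qquad\kappa_\varepsilon:=\omega_n(4\varepsilon)^{n/2}.$$

An *open convex body* is a nonempty bounded open convex set.

Let $A$ be a maximal monotone operator in $\mathbf R^n$. Put

$$g_A(x,x^*):=\sup\{\langle y-x,x^*-y^*\rangle:(y,y^*)\in\mathrm{Gr}(A)\}.$$

The *ε-enlargement* of $A$ is defined by $A^\varepsilon x:=\{x^*:g_A(x,x^*)\le\varepsilon\}$. It has closed graph and convex values. For example, if $A=\mu\,\mathrm{Id}$ with $\mu>0$, then $g_A(x,x^*)=\|x^*-\mu x\|^2/(4\mu)$. In particular, the values of $\mathrm{Id}^\varepsilon$ are balls of volume $\kappa_\varepsilon$.

By maximality $g_A\ge0$. Moreover, $g_A(x,x^*)+\langle x,x^*\rangle$ is a supremum of affine functions; it is the Fitzpatrick function of $A$ [Fi]. Hence Jensen's inequality gives, for each boundedly supported probability measure $P$ with barycenter $(\bar x,\bar x^*)$,

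$$-\int\langle x-\bar x,x^*-\bar x^*\rangle\,dP\le\int g_A\,dP.\tag{2.1}$$

This is a form of the transportation formula of [BuSSv].

**Theorem 2.1** (Torralba; see [RT, Theorem 3.7]) *If $x^*\in A^\varepsilon x$, there is $(y,y^*)\in\mathrm{Gr}(A)$ with $\|y-x\|\le\sqrt\varepsilon$ and $\|y^*-x^*\|\le\sqrt\varepsilon$.*

We use the following standard facts from [RW, Chapter 12]. The set $\overline{\mathrm{Dom}(A)}$ is convex and has the same interior as $\mathrm{Dom}(A)$. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded domain is surjective.

We also have

$$\mathrm{Dom}(A^\varepsilon)\subset\overline{\mathrm{Dom}(A)}.\tag{2.2}$$

Indeed, if $x^*\in A^\varepsilon x$ and $x_t=(\mathrm{Id}+tA)^{-1}x$, then $\|x_t-x\|^2\le t(\varepsilon+\|x^*\|\|x_t-x\|)$, so $x_t\to x$ as $t\downarrow0$.

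Let $\Delta_A$ be the set of interior points $x$ of $\mathrm{Dom}(A)$ at which $A$ is *differentiable*. This means that $Ax$ is a single point and, for some matrix $DA(x)$,

$$\sup_{y^*\in Ay}\|y^*-Ax-DA(x)(y-x)\|=o(\|y-x\|)\quad\text{as }y\to x.$$

The symmetric part $S_A(x)$ of $DA(x)$ is positive semidefinite, and therefore $0\le\det S_A\le\det DA$.

**Theorem 2.2** (Mignot [Mi]; see also [AA]) *The set $\overline{\mathrm{Dom}(A)}\setminus\Delta_A$ has measure zero.*

Applied to $A^{-1}$, this shows that almost every point has at most one preimage under $A$. So the area formula gives, for every Borel function $h\ge0$,

$$\int_{\Delta_A}h(Ax)\det DA(x)\,dx\le\int_{\mathbf R^n}h.\tag{2.3}$$

Finally, we recall one result from optimal transport and one from convex geometry.

**Theorem 2.3** (Brenier [Br], McCann [Mc1, Mc2], Caffarelli [Ca]; see also [Fg])

(i) *Let $\rho_0,\rho_1$ be probability densities on $\mathbf R^n$. There are a proper lower semicontinuous convex function $\varphi$ and a Borel set $D\subset\Delta_{\partial\varphi}\cap\{\rho_0>0\}$ with $\int_D\rho_0=1$, such that $T=\nabla\varphi$ carries $\rho_0\,dx$ to $\rho_1\,dx$ and $\rho_0=(\rho_1\circ T)\det DT$ on $D$.*

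(ii) *Let $\rho_0,\rho_1$ be the uniform densities on open convex bodies $U,V$. Then $\varphi$ can be taken finite everywhere, and $T$ is a smooth diffeomorphism of $U$ onto $V$. The matrix $DT$ is symmetric and positive definite, with determinant $|V|/|U|$. Up to null sets, $T$ is the only maximizer of $\int_U\langle x,Rx\rangle\,dx$ among the maps $R$ which carry $\rho_0\,dx$ to $\rho_1\,dx$.*

The map in (ii) is called the *Brenier map from $U$ onto $V$*.

**Theorem 2.4** (Artstein-Avidan, Klartag and Milman [AKM]) *Let $\psi$ be a convex function with $0<\int e^{-\psi}<\infty$, let $\psi^*$ be its conjugate, and let $s$ be the barycenter of $e^{-\psi}$. Then*

$$\int e^{-\psi(x)}\,dx\int e^{\langle s,x^*\rangle-\psi^*(x^*)}\,dx^*\le(2\pi)^n.$$

## 3 Enlargements in convex windows

We begin with an estimate for the Brenier map. It follows from [CT, Theorem 3.1]. Since we need it only at interior points, we can give a short proof which avoids boundary regularity.

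**Lemma 3.1** *Let $T$ be the Brenier map from the open convex body $U$ onto the open convex body $V$. Then for every $x_0\in U$ and $\varepsilon>0$,*

$$|\{x\in U:\langle x-x_0,Tx-Tx_0\rangle\le\varepsilon\}|\le\omega_n\varepsilon^{n/2}\sqrt{|U|/|V|}.$$

**Proof:** After translations, $x_0=0$ and $Tx_0=0$. Put $q(x):=\langle x,Tx\rangle$. Fix a nonincreasing $C^1$ function $\rho:[0,\infty)\to[0,\infty)$ with compact support, and let

$$I(s):=\int_U\rho(q(x)/s)\,dx,\qquad s>0.$$

For $0<t<1$ we have $tU\subset U$, so

$$\int_U\big[\rho(q(tx)/s)-\rho(q(x)/s)\big]\,dx\le(t^{-n}-1)I(s).$$

The integrand is nonnegative, because $q(tx)$ is nondecreasing in $t$ by the monotonicity of $T$. Divide by $1-t$ and let $t\uparrow1$. Fatou's lemma gives

$$\int_U-\frac{\rho'(q/s)}s\big(q+\langle DT(x)x,x\rangle\big)\,dx\le nI(s).\tag{3.1}$$

The same argument applies to $T^{-1}$ on $V$. Returning to $U$ by the map $T$, whose Jacobian is constant, we get

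$$\int_U-\frac{\rho'(q/s)}s\big(q+\langle DT(x)^{-1}Tx,Tx\rangle\big)\,dx\le nI(s).\tag{3.2}$$

For a symmetric positive definite matrix $H$ one has $\langle Hu,u\rangle+\langle H^{-1}v,v\rangle\ge2\langle u,v\rangle$. Adding (3.1) and (3.2), we therefore obtain $4sI'(s)\le2nI(s)$. Hence $s^{-n/2}I(s)$ is nonincreasing.

There is $c>0$ with $q(x)\ge c\|x\|^2$ on $U$. Indeed, this is true near the origin, $q$ is nondecreasing along rays, and $U$ is bounded. Substituting $x=\sqrt s\,h$ and using dominated convergence, we find

$$\varepsilon^{-n/2}I(\varepsilon)\le\lim_{s\downarrow0}s^{-n/2}I(s)=\int\rho(\langle DT(0)h,h\rangle)\,dh=\sqrt{\frac{|U|}{|V|}}\int\rho(\|h\|^2)\,dh.$$

It remains to let $\rho$ decrease to the characteristic function of $[0,1]$. ■

The main inequality now follows from the surjectivity of a sum.

**Theorem 3.2** *Let $A$ be a maximal monotone operator in $\mathbf R^n$ and let $U,V$ be open convex bodies. Then for every $\varepsilon>0$,*

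$$|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|\le\kappa_\varepsilon\sqrt{|U||V|}.$$

**Proof:** It suffices to bound the measure of $G:=\mathrm{Gr}(A^\varepsilon)\cap(C\times V)$, where $C\subset U$ is a compact convex set with nonempty interior. If $\mathrm{Dom}(A)$ does not meet the interior of $C$, then $|G|=0$ by (2.2). So we assume that it does.

Let $T=\nabla\varphi$ be the Brenier map from $U$ onto $V$, and let $N_C$ be the normal cone operator of $C$. The operator $T+N_C=\partial\varphi+N_C$ is maximal monotone, with domain $C$. Thus $A+T+N_C$ is maximal monotone with bounded domain, and so it is surjective.

Fix $z^*\in\mathbf R^n$. There are $x_0\in C$ and $\nu\in N_C(x_0)$ such that

$$z^*-Tx_0-\nu\in Ax_0.$$

If $x\in C$ and $z^*-Tx\in A^\varepsilon x$, the definition of $A^\varepsilon$, tested on this pair, gives

$$\langle x-x_0,Tx-Tx_0\rangle\le\varepsilon+\langle x-x_0,\nu\rangle\le\varepsilon.$$

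By Lemma 3.1, it follows that

$$|\{x\in C:z^*-Tx\in A^\varepsilon x\}|\le\omega_n\varepsilon^{n/2}\sqrt{|U|/|V|}.\tag{3.3}$$

The map $(x,x^*)\mapsto(x,x^*+Tx)$ preserves volume. It sends $G$ into $C\times2V$, since $V$ is convex. Integrating (3.3) over $z^*\in2V$, a set of measure $2^n|V|$, we get the result. ■

Fubini's theorem turns this into a statement about approximate solutions of the inclusion $x^*\in Ax$.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, let $x^*$ be uniformly distributed in $V$ and put $\mu:=(|V|/|U|)^{1/n}$. Then the expected volume of $\{x\in U:x^*\in A^\varepsilon x\}$ is at most the volume of a ball of radius $2\sqrt{\varepsilon/\mu}$.*

Such a ball is the set of ε-solutions for the operator $\mu\,\mathrm{Id}$. So, on average and in the sense of volume, every maximal monotone inclusion is at least as well posed in $U$ as this strongly monotone one.

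## 4 A weighted inequality

If the graph of $A^\varepsilon$ is replaced by the kernel $e^{-g_A/\varepsilon}$, convexity is needed in only one of the two variables.

**Theorem 4.1** *Let $A$ be a maximal monotone operator in $\mathbf R^n$. Let $a,b\in L^2(\mathbf R^n)$ be nonnegative, and suppose that at least one of them is log-concave. Then for every $\varepsilon>0$,*

$$\iint e^{-g_A(x,x^*)/\varepsilon}a(x)b(x^*)\,dx\,dx^*\le(4\pi\varepsilon)^{n/2}\|a\|_2\|b\|_2.\tag{4.1}$$

*The constant is optimal.*

**Proof:** Replacing $A$ by $A^{-1}$ if necessary, we may assume that $b$ is log-concave. We may also assume that $\|a\|_2=\|b\|_2=1$. Take $\varphi$, $T$ and $D$ from Theorem 2.3 (i) for the densities $a^2$ and $b^2$, and put $J:=\det DT$. On $D$ we have $J>0$ and

$$a(x)b(z^*-Tx)=\sqrt{J(x)}\,b(Tx)\,b(z^*-Tx)\le\sqrt{J(x)}\,b(z^*/2)^2.$$

Substitute $x^*=z^*-Tx$ in (4.1). Since $\int b(z^*/2)^2dz^*=2^n$, it suffices to prove, for each fixed $z^*$, that

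$$\int_De^{-\gamma}\sqrt J\,dx\le(\pi\varepsilon)^{n/2},\qquad\text{where }\gamma(x):=g_A(x,z^*-Tx)/\varepsilon.\tag{4.2}$$

By monotone convergence, we may replace $D$ by a bounded Borel subset $E$ of positive measure on which $\gamma$, $\varphi$, $T$ and $\log J$ are bounded. Put $m:=\int_Ee^{-\gamma}\sqrt J\,dx$. Let $\mathbf E$ denote expectation with respect to the probability density $m^{-1}e^{-\gamma}\sqrt J$ on $E$, and let $v:=\mathbf E\,Tx$. Apply (2.1) to the image of this probability under $x\mapsto(x,z^*-Tx)$. This gives

$$\mathbf E\langle x,Tx-v\rangle\le\varepsilon\,\mathbf E\gamma.\tag{4.3}$$

Let $\lambda:=2/\varepsilon$. Define $\psi:=\lambda(\varphi-\langle\cdot,v\rangle)$ on a closed ball containing $E$ in its interior, and $\psi:=+\infty$ elsewhere. Then $0<\int e^{-\psi}<\infty$. On $E$ we have $\nabla\psi=\lambda(T-v)$, so that $\mathbf E\nabla\psi=0$, and

$$\psi(x)+\psi^*(\nabla\psi(x))=\lambda\langle x,Tx-v\rangle.$$

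Restricting the integral to $E$ and using Jensen's inequality, we get

$$\int e^{-\psi}\ge m\exp\mathbf E\big[-\psi+\gamma-\tfrac12\log J\big].$$

Let $s$ be the barycenter of $e^{-\psi}$. By (2.3) for $\partial\psi$, and again by Jensen's inequality,

$$\int e^{\langle s,\cdot\rangle-\psi^*}\ge\lambda^n\int_Ee^{\langle s,\nabla\psi\rangle-\psi^*(\nabla\psi)}J\,dx\ge\lambda^nm\exp\mathbf E\big[-\psi^*(\nabla\psi)+\gamma+\tfrac12\log J\big].$$

Multiply these two estimates. Theorem 2.4 and (4.3) yield

$$(2\pi)^n\ge\lambda^nm^2\exp\big(2\,\mathbf E\gamma-\lambda\,\mathbf E\langle x,Tx-v\rangle\big)\ge\lambda^nm^2.$$

This proves (4.2), and hence (4.1). To see that the constant is optimal, take $A=\mathrm{Id}$, let $a=b$ be the characteristic function of $RB$, and let $R\to\infty$. ■

**Remark 4.2** For $A=\partial f$, the function $g_A$ is bounded above by the Fenchel–Young gap $f(x)+f^*(x^*)-\langle x,x^*\rangle$. With this gap in place of $g_A$, inequality (4.1) holds for all weights, with the constant $(2\pi\varepsilon)^{n/2}$. This is the dual form of a known lower bound for the entropic transport cost [CRLVP, Theorem 1]. That bound does not control the larger kernel in (4.1). In fact, we show in Section 6 that (4.1) fails for general weights, even for a subdifferential.

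**Corollary 4.3** *Let $A$ be a maximal monotone operator in $\mathbf R^n$ and let $V$ be an open convex body. Then for every $\varepsilon>0$,*

$$\int_{\mathbf R^n}|A^\varepsilon x\cap V|^2\,dx\le\Big(\frac{8\pi e\varepsilon}n\Big)^n|V|.$$

*Consequently, for every measurable set $U$,*

$$|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|\le c_n\kappa_\varepsilon\sqrt{|U||V|},$$

*where $c_n:=\Gamma(n/2+1)(2e/n)^{n/2}\sim\sqrt{\pi n}$.*

**Proof:** Put $\eta:=2\varepsilon/n$. On $\mathrm{Gr}(A^\varepsilon)$ we have $1\le e^{n/2}e^{-g_A/\eta}$. Apply Theorem 4.1 with $\eta$ in place of $\varepsilon$ and with $b$ the characteristic function of $V$. For every nonnegative $a\in L^2$ we get

$$\int a(x)\,|A^\varepsilon x\cap V|\,dx\le(8\pi e\varepsilon/n)^{n/2}|V|^{1/2}\|a\|_2.$$

Both assertions follow. ■

## 5 Small enlargements and extremal operators

We first compute the volume as $\varepsilon\to0$. Corollary 4.3 shows that the singularities of $A$ make no contribution to the leading term.

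**Theorem 5.1** *Let $A$ be a maximal monotone operator in $\mathbf R^n$ and let $V$ be an open convex body. As $\varepsilon\downarrow0$, the functions $w_\varepsilon(x):=|A^\varepsilon x\cap V|/\kappa_\varepsilon$ converge to*

$$w_0(x):=\begin{cases}\sqrt{\det S_A(x)}&\text{if }x\in\Delta_A\text{ and }Ax\in V,\\0&\text{otherwise.}\end{cases}$$

*The convergence holds almost everywhere, and in $L^p_{\rm loc}$ for $1\le p<2$. In particular, for every bounded measurable set $U$,*

$$\lim_{\varepsilon\downarrow0}\frac{|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|}{\kappa_\varepsilon}=\int_{U\cap\Delta_A\cap A^{-1}V}\sqrt{\det S_A(x)}\,dx.$$

**Proof:** Fix $x\in\Delta_A$. For the moment, translate so that $x=0$ and $Ax=0$. Put $S:=S_A(0)$ and

$$K_\varepsilon:=\varepsilon^{-1/2}A^\varepsilon0,\qquad K:=2S^{1/2}\bar B=\{v:\langle v,h\rangle\le1+\langle Sh,h\rangle\text{ for all }h\}.$$

Suppose that $\varepsilon_k\downarrow0$ and that $v_k\in K_{\varepsilon_k}$ converge to $v$. Testing the definition of the enlargement at $y=\sqrt{\varepsilon_k}\,h$ and passing to the limit, we get $v\in K$. The sets $K_\varepsilon$ are convex and contain the origin, and $K$ is bounded. It follows that for each $\delta>0$,

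$$K_\varepsilon\subset K+\delta B\quad\text{for all small }\varepsilon.\tag{5.1}$$

Now assume that $S$ is positive definite and fix $t\in(0,1)$. There is $r>0$ such that $r\bar B\subset\mathrm{Dom}(A)$ and

$$\langle y,y^*\rangle\ge t\langle Sy,y\rangle\quad\text{for }\|y\|\le r,\ y^*\in Ay.$$

For $\|y\|>r$ and $y^*\in Ay$, monotonicity between $y$ and $ry/\|y\|$ gives $\langle y,y^*\rangle\ge c\|y\|$, with a constant $c>0$.

Let $v\in\sqrt tK$. Then $\sqrt\varepsilon\langle v,y\rangle\le\varepsilon+t\langle Sy,y\rangle$ for all $y$. If moreover $\sqrt\varepsilon\|v\|\le c$, the two cases above show that $\sqrt\varepsilon\langle v,y\rangle\le\varepsilon+\langle y,y^*\rangle$ on all of $\mathrm{Gr}(A)$. Hence $\sqrt tK\subset K_\varepsilon$ for all small $\varepsilon$.

Together with (5.1), this gives $|K_\varepsilon|\to|K|=2^n\omega_n\sqrt{\det S}$. If $S$ is singular, the same limit follows from (5.1) alone. Thus at each $x\in\Delta_A$, the set $A^\varepsilon x$ shrinks to the point $Ax$, and

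$$|A^\varepsilon x|/\kappa_\varepsilon\to\sqrt{\det S_A(x)}.$$

By (2.3), $\det S_A=0$ almost everywhere on the set where $Ax$ lies on the boundary of $V$. By (2.2) and Theorem 2.2, $w_\varepsilon=0$ almost everywhere outside $\Delta_A$. So $w_\varepsilon\to w_0$ almost everywhere. The family $(w_\varepsilon)$ is bounded in $L^2$ by Corollary 4.3, and Vitali's theorem gives the convergence in $L^p_{\rm loc}$ for $p<2$. ■

**Remark 5.2** The exponent 2 cannot be improved in either result. Let $A=\partial\|\cdot\|$ and $V=2B$. Then $w_0=0$ almost everywhere, but $B\subset A^\varepsilon x$ whenever $\|x\|\le\varepsilon/2$. Hence $\int_Bw_\varepsilon^p\ge c\,\varepsilon^{n-np/2}$ for small $\varepsilon$. So there is no convergence in $L^2_{\rm loc}$, and no uniform bound in $L^p$ for $p>2$.

We can now identify the operators with the largest enlargements. Fix open convex bodies $U,V$ and put

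$$\Theta_\varepsilon(A):=\frac{|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|}{\kappa_\varepsilon\sqrt{|U||V|}}.$$

Theorem 3.2 says that $\Theta_\varepsilon(A)\le1$.

**Theorem 5.3** *Let $T$ be the Brenier map from the open convex body $U$ onto the open convex body $V$.*

(i) *A maximal monotone operator $A$ satisfies $\lim_{\varepsilon\downarrow0}\Theta_\varepsilon(A)=1$ if and only if $Ax=\{Tx\}$ for all $x\in U$. In particular, the constant in Theorem 3.2 is optimal for every pair $U,V$.*

(ii) *Let $A_k$ be maximal monotone, let $\varepsilon_k\downarrow0$, and suppose that $\Theta_{\varepsilon_k}(A_k)\to1$. Then every compact set $C\subset U$ is contained in $\mathrm{Dom}(A_k)$ for large $k$, and*

$$\sup\{\|x^*-Tx\|:x\in C,\ x^*\in A_kx\}\to0.$$

**Proof:** Write $T=\nabla\varphi$ and $\theta:=|V|/|U|$. If $A=T$ on $U$, as is the case for $A=\partial\varphi$, then $\Theta_\varepsilon(A)\to1$ by Theorem 5.1. The converse is (ii) for a constant sequence. In proving (ii) we are free to pass to subsequences.

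*Step 1: a limit measure.* By Theorem 2.1, the graphs of the $A_k$ meet a fixed bounded set for large $k$. By the Arzelà–Ascoli theorem, we may assume that their resolvents converge locally uniformly. The graphs then converge, in the sense of Painlevé–Kuratowski, to the graph of a maximal monotone operator $A$.

Let $m_k$ be the Lebesgue measure on $\mathrm{Gr}(A_k^{\varepsilon_k})\cap(U\times V)$, divided by $\kappa_{\varepsilon_k}$. We may assume that $m_k$ converges weakly to a measure $m$ on $\bar U\times\bar V$, of total mass $\sqrt{|U||V|}$. By Theorem 2.1, $m$ is supported in $\mathrm{Gr}(A)$.

By Corollary 4.3, applied to $A_k$ and to $A_k^{-1}$, both marginals of $m_k$ have densities which are bounded in $L^2$. So both marginals of $m$ have densities. Let $w$ be the density of the first one. Then $w$ vanishes almost everywhere outside

$$E:=\{x\in U\cap\Delta_A:Ax\in V\}.$$

*Step 2: $w\le\sqrt{\det S_A}$ almost everywhere on $E$.* Take a Lebesgue point of $w$ in $E$, and translate so that it is the origin and $A0=0$. Write $DA(0)=S+W$, with $S$ symmetric and $W$ skew. For $r,\delta>0$, consider the open set

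$$O:=\{(y,y^*):y\in rB,\ y^*-Wy\in r(SB+\delta B)\}.$$

The operator $A_k-W$ is maximal monotone, and its enlargement is $A_k^{\varepsilon_k}-W$. The map $(y,y^*)\mapsto(y,y^*-Wy)$ preserves volume. So Theorem 3.2 gives

$$m(O)\le\liminf_km_k(O)\le r^n\sqrt{|B|\,|SB+\delta B|}.$$

For fixed $\delta$ and small $r$, the set $O$ contains the whole graph of $A$ over $rB$. Hence $m(O)=\int_{rB}w$. Divide by $|rB|$, and let first $r$ and then $\delta$ tend to zero. We obtain $w(0)\le\sqrt{\det S}$.

*Step 3: $S_A=DT$ almost everywhere on $U$.* By Step 2, the Cauchy–Schwarz inequality and (2.3),

$$\sqrt{|U||V|}=\int_Ew\le\int_E\sqrt{\det S_A}\le\int_E\sqrt{\det DA}\le\Big(|E|\int_E\det DA\Big)^{1/2}\le\sqrt{|U||V|}.$$

So equality holds throughout. Thus $|E|=|U|$, which implies $U\subset\mathrm{Dom}(A)$, and $\det S_A=\det DA=\theta$ almost everywhere on $U$. By (2.3) and the equality of the total masses, $A$ carries the uniform probability on $U$ to the uniform probability on $V$.

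Now apply (2.3) to the maximal monotone operator $A+\partial\varphi$, which maps $E$ into $2V$. This gives

$$\int_E\det(S_A+DT)\le\int_E\det(DA+DT)\le2^n|V|=2^n\theta|E|.$$

The determinant is strictly log-concave on symmetric positive definite matrices. Hence $\det(S_A+DT)\ge2^n\theta$, with equality only if $S_A=DT$. The claim follows.

*Step 4: $A=T$ on $U$.* By Fubini's theorem, for almost every $(x,y)\in E\times E$ the equality $S_A=DT$ holds at almost every point of the segment $[x,y]$. The function $t\mapsto\langle y-x,A(x+t(y-x))\rangle$ is nondecreasing for any selection of $A$. Its increment is therefore at least the integral of its derivative, that is,

$$\langle y-x,Ay-Ax\rangle\ge\langle y-x,Ty-Tx\rangle.$$

Integrate this over $U\times U$. Since $\int_UAx\,dx=\int_UTx\,dx$, we get

$$\int_U\langle x,Ax\rangle\,dx\ge\int_U\langle x,Tx\rangle\,dx.$$

By Theorem 2.3 (ii), $A=T$ almost everywhere on $U$. If now $x\in U$ and $x^*\in Ax$, the continuity of $T$ gives $\langle y-x,Ty-x^*\rangle\ge0$ for all $y\in U$. Hence $x^*=Tx$.

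*Step 5: uniform convergence.* Let $x_k\to x\in U$. Choose a simplex in $U$, with vertices $y_i$, which contains $x$ in its interior. Choose $(y_{ik},y_{ik}^*)\in\mathrm{Gr}(A_k)$ converging to $(y_i,Ty_i)$. For large $k$, the point $x_k$ is interior to the convex hull of the $y_{ik}$, so $x_k\in\mathrm{Dom}(A_k)$. For any $x_k^*\in A_kx_k$, the inequalities

$$\langle y_{ik}-x_k,x_k^*\rangle\le\langle y_{ik}-x_k,y_{ik}^*\rangle$$

show that $(x_k^*)$ is bounded. Its cluster points lie in $Ax=\{Tx\}$, so $x_k^*\to Tx$. This proves (ii). ■

## 6 Nonconvex windows

The convexity assumptions cannot simply be removed. The example is the logarithmic barrier of the Lorentz cone in $\mathbf R^4$.

**Proposition 6.1** *There are a subdifferential $A$ in $\mathbf R^4$ and bounded nonnegative functions $a,b$ with bounded supports such that*

$$\iint e^{-g_A(x,x^*)}a(x)b(x^*)\,dx\,dx^*>(4\pi)^2\|a\|_2\|b\|_2.$$

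**Proof:** Let $\mathbf H:=\{\xi\in\mathbf R^4:\xi_0>0,\ \xi_0^2-\xi_1^2-\xi_2^2-\xi_3^2=1\}$ be hyperbolic space, with distance $d$ and volume element $d\xi$. Write $\hat\xi:=(-\xi_0,\xi_1,\xi_2,\xi_3)$, so that $\langle\xi,\hat\eta\rangle=-\cosh d(\xi,\eta)$. In the coordinates $x=r\xi$, with $r>0$, Lebesgue measure is $r^3\,dr\,d\xi$.

For $\tau>0$, let $f(r\xi):=-\tau^2\log r$, and let $f:=+\infty$ outside the open cone over $\mathbf H$. This function is convex and lower semicontinuous. Its subdifferential $A$ is given by $A(r\xi)=\tau^2\hat\xi/r$.

Let $x=r\xi$ and $x^*=s\hat\eta$ with $r,s>0$, and put $\ell:=d(\xi,\eta)$ and $\sigma:=\sqrt{rs}$. For $y=t\zeta$ we have

$$\langle y-x,x^*-Ay\rangle=\tau^2+\sigma^2\cosh\ell-ts\cosh d(\zeta,\eta)-\frac{\tau^2r}t\cosh d(\xi,\zeta).$$

By the triangle inequality, $\cosh d(\xi,\zeta)\cosh d(\zeta,\eta)\ge\cosh^2(\ell/2)$. So the inequality of arithmetic and geometric means gives

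$$g_A(x,x^*)\le(P-\tau)^2+Q^2,\qquad\text{where }P:=\sigma\cosh\tfrac\ell2,\quad Q:=\sigma\sinh\tfrac\ell2.\tag{6.1}$$

Let $\varrho$ be the distance to a fixed point of $\mathbf H$. For $L>1$, define

$$a(r\xi)=b(r\hat\xi):=\frac1{r^2\sinh\varrho(\xi)}\quad\text{if }|\log r|\le L\text{ and }1\le\varrho(\xi)\le L,$$

and let $a$ and $b$ vanish elsewhere. Then $\|a\|_2^2=\|b\|_2^2=8\pi L(L-1)$.

The sphere of radius $\ell$ about $\xi$ has area $4\pi\sinh^2\ell$. If $\ell<\varrho(\xi)$, the hyperbolic law of cosines shows that $\cosh\varrho$ is uniformly distributed on this sphere, between $\cosh(\varrho(\xi)-\ell)$ and $\cosh(\varrho(\xi)+\ell)$. Hence the mean of $1/\sinh\varrho$ over the sphere equals $\ell/(\sinh\ell\,\sinh\varrho(\xi))$.

Fix $M>0$. If $|\log r|\le L-M$ and $1+M\le\varrho(\xi)\le L-M$, we conclude from (6.1) that

$$\int e^{-g_A(x,x^*)}b(x^*)\,dx^*\ge\Lambda_M\,a(x),$$

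where

$$\Lambda_M:=8\pi\iint_{0<\ell\le M,\ |\log\sigma^2|\le M}e^{-(P-\tau)^2-Q^2}\sigma^3\,\ell\sinh\ell\,d\sigma\,d\ell.$$

It follows that

$$\liminf_{L\to\infty}\frac{\iint e^{-g_A}ab}{\|a\|_2\|b\|_2}\ge\Lambda_M.$$

Now $dP\,dQ=\frac\sigma2\,d\sigma\,d\ell$, $\ \sigma^2\sinh\ell=2PQ$ and $\ell=2\operatorname{artanh}(Q/P)$. Since $\operatorname{artanh}u\ge u+u^3/3$ on $[0,1)$,

$$\lim_{M\to\infty}\Lambda_M\ge64\pi\iint_{0<Q<P}e^{-(P-\tau)^2-Q^2}\Big(Q^2+\frac{Q^4}{3P^2}\Big)\,dP\,dQ.$$

Over the whole half-plane $Q>0$, the term $Q^2$ would contribute exactly $(4\pi)^2$. The omitted region lies at distance $\tau/\sqrt2$ from $(\tau,0)$, so the loss is $O(e^{-\tau^2/4})$ as $\tau\to\infty$. The second term contributes at least $c/\tau^2$, with $c>0$. Thus it suffices to take $\tau$, then $M$, and then $L$ large enough. ■

Taking products, we pass from weights to sets.

**Theorem 6.2** *There is $\beta>1$ with the following property. For every sufficiently large $n$ divisible by 4, there are a subdifferential $A$ in $\mathbf R^n$, bounded Borel sets $U,V$ of positive measure, and $\varepsilon>0$ such that*

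$$|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|\ge\beta^n\kappa_\varepsilon\sqrt{|U||V|}.$$

**Proof:** Let $A_1,a,b$ be as in Proposition 6.1. Approximating from below, we may assume that $a$ and $b$ each take at most $k$ nonzero values, and that

$$\iint e^{-g_{A_1}}ab\ge\beta_0(4\pi)^2\|a\|_2\|b\|_2\quad\text{for some }\beta_0>1.$$

Let $n=4N$ and let $A$ be the product of $N$ copies of $A_1$. Then $g_A$ is the sum of the $N$ corresponding functions $g_{A_1}$.

Let $C_N$ be the supremum of $\Theta_\varepsilon(A)$ over all $\varepsilon>0$ and all bounded Borel sets $U,V$ of positive measure. For such sets,

$$\iint_{U\times V}e^{-g_A}=\int_0^\infty e^{-\varepsilon}|\mathrm{Gr}(A^\varepsilon)\cap(U\times V)|\,d\varepsilon\le C_N(4\pi)^{n/2}\sqrt{|U||V|}.$$

Each of the tensor powers $a^{\otimes N}$ and $b^{\otimes N}$ takes at most $(N+1)^k$ nonzero values. Summing the last inequality over their level sets and using the Cauchy–Schwarz inequality, we get

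$$\Big(\iint e^{-g_{A_1}}ab\Big)^N\le C_N(N+1)^k(4\pi)^{2N}\|a\|_2^N\|b\|_2^N.$$

Hence $C_N\ge\beta_0^N(N+1)^{-k}$, and any $\beta\in(1,\beta_0^{1/4})$ has the required property. ■

Two questions about nonconvex windows remain open. We do not know whether the factor $c_n$ in Corollary 4.3 can be replaced by 1. Nor do we know whether (1.1) holds for all measurable $U$ and $V$ with some larger constant depending only on $n$.
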